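\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\n}{\mathrm{n}}
\newcommand{\vu}{\mathrm{vu}}
\newcommand{\vs}{\mathrm{vs}}
\newcommand{\du}{d_{\mathrm{u}}}
\newcommand{\ds}{d_{\mathrm{s}}}
\newcommand{\Pne}{P^{\mathrm{ne}}}

\title{V2V Adoption and Road Safety under Optimal Signaling:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vehicle-to-vehicle (V2V) hazard warnings change how people drive, and so change
the risk they are meant to report. In a model with identical driver costs and no
false warnings, Liu, Brown, and Paarporn showed that wider V2V adoption can raise
the equilibrium accident probability, but cannot do so when the signaling
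probability is chosen optimally. Their proof classifies the equilibria into five
regions and tracks the transitions between them. We prove the theorem on optimal
signaling, under the same assumptions, from one comparison inequality and a
two-case argument that needs no classification. We also give an exact example in
which, under full signaling, the accident probability increases strictly over the
whole range of adoption levels.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A car equipped for vehicle-to-vehicle (V2V) communication can warn its driver of
an accident ahead. A driver who is warned takes care. A driver who is not warned
may take the silence as reassurance and drive less carefully than before. Whether
the technology makes roads safer depends on how these responses balance at
equilibrium.

Effects of this kind are familiar from routing games, where extra information can
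hurt the drivers who receive it \citep{acemoglu2018}. They raise the question of
how much a system should reveal, which is the subject of Bayesian persuasion and
information design \citep{kamenica2011,bergemann2019}. \citet{gould2022,gould2023}
posed this question for V2V warnings and found that, under partial adoption,
displaying warnings can make accidents more frequent.

The work closest to ours is that of \citet{liu2026}, who revise the consistency
equation of the Gould--Brown model and let the adoption level vary. They show by
a numerical instance that adoption can be harmful at a fixed signaling
probability. Their main theorem states that it is never harmful under optimal
signaling. The only earlier proof of this theorem that we know is theirs. It
characterizes five equilibrium regions (their Proposition~3, with Lemmas~4
and~5), determines the order in which the regions are visited as signaling
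increases (Lemma~7), deduces that an endpoint is optimal (Lemma~8), and computes
the optimal value in three regimes (Lemma~9). Monotonicity is then read from the
resulting formula.

In this paper we compare equilibria directly, and never compute the optimal
value. Consider the accident probability at which an uninformed driver is
indifferent about taking care. Below that level, every unwarned driver is already
reckless, so additional warnings cannot make anyone's behavior worse. At or above
that level, the designer does at least as well by switching the warnings off, an
option available at every adoption level. The contributions are these:
\begin{itemize}
\item We turn this dichotomy into a self-contained proof of the main theorem of
  \citet{liu2026}. One inequality yields both endpoint optimality and
  monotonicity in adoption.
\item We replace their numerical instance by an example that can be checked by
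  hand, and we recover their restriction on where an increase can occur.
\item We show that the same proofs work for the original Gould--Brown consistency
  equation, again without false warnings.
\end{itemize}
The model, its indifference thresholds, the bound \eqref{eq:floor}, and the
observation that all unwarned drivers are reckless at low risk come from
\citet{gould2022} and \citet{liu2026}. Endpoint optimality is due to the former
for the original equation and to the latter for the revised one. Comparing fixed
points without solving for them is a standard method of monotone comparative
statics \citep{milgrom1994}, and Lemma~\ref{lem:comparison} is an elementary
instance of it. Our proofs invoke no result from these papers.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:main} gives the
two theorems. They are proved in Section~\ref{sec:proofs}.
Section~\ref{sec:discussion} draws two further consequences, and
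Section~\ref{sec:conclusion} closes the paper.

\section{Model}
\label{sec:model}
\subsection{Model Setup}
We use the model of \citet{liu2026}. In a unit mass of drivers, a mass
$y\in[0,1]$, the \emph{adoption level}, carries V2V equipment. An accident is
detected with probability $q(y)$. A detected accident is announced to the
equipped drivers with the \emph{signaling probability} $\beta\in[0,1]$, which the
designer chooses. There are no false warnings. Writing $P$ for the accident
probability and
\[
k=\beta q(y),
\]
a warning therefore appears with probability $kP$.

Each driver is careful or reckless. A \emph{profile} $x$ lists the reckless mass
$x_\n\in[0,1-y]$ of non-V2V drivers, and the reckless masses
$x_\vu,x_\vs\in[0,y]$ of V2V drivers when they are unsignaled and signaled,
respectively. The total reckless mass is $\du=x_\n+x_\vu$ without a warning and
$\ds=x_\n+x_\vs$ with one. A reckless mass $d$ produces accident risk $p(d)$, and
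$P$ is determined by the \emph{consistency equation}
\begin{equation}
\label{eq:consistency}
P=(1-kP)\,p(\du)+kP\,p(\ds).
\end{equation}
The functions $p,q:[0,1]\to[0,1]$ are continuous and weakly increasing.

\subsection{Equilibrium Definition}
Recklessness costs $r>1$ if there is an accident, and care costs $1$ if there is
none. The other two outcomes cost nothing. A driver who assigns probability $\pi$
to an accident thus compares $r\pi$ with $1-\pi$, and is indifferent when $\pi$
equals
\[
P_\n=\frac1{1+r}.
\]
Let $\pi_g$ be the belief of group $g\in\{\n,\vu,\vs\}$, and let $\bar x_g$ be
its mass, so that $\bar x_\n=1-y$ and $\bar x_\vu=\bar x_\vs=y$. A profile is an
\emph{equilibrium} if only cost-minimizing actions are used, that is, if for
every $g$
\begin{equation}
\label{eq:equilibrium}
\pi_g<P_\n\implies x_g=\bar x_g,
\qquad
\pi_g>P_\n\implies x_g=0.
\end{equation}

Signaled drivers have belief $\pi_\vs=1$, so their condition says exactly that
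$x_\vs=0$. From now on we impose this on all profiles and write $x=(x_\n,x_\vu)$.
Then $\ds\le\du$, and \eqref{eq:consistency} has the unique solution
\begin{equation}
\label{eq:explicit}
P=\frac{p(\du)}{1+k\bigl(p(\du)-p(\ds)\bigr)}.
\end{equation}
The denominator is at least $1$, so $P$ lies in $[0,1]$ and is continuous in $x$.
The right side of \eqref{eq:consistency} is therefore an average of values of
$p$, which gives
\begin{equation}
\label{eq:floor}
P\ge p(0),\quad\text{with equality if }x=(0,0).
\end{equation}

By Bayes' rule, the other two beliefs are
\begin{equation}
\label{eq:beliefs}
\pi_\n=P,
\qquad
\pi_\vu=\frac{(1-k)P}{1-kP}\le P.
\end{equation}
For $k<1$, the belief $\pi_\vu$ is continuous and strictly increasing in $P$. For
$k=1$, it is identically zero.\footnote{At $k=P=1$ the conditioning event has
probability zero, and we set $\pi_\vu=0$. This choice does not affect the
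equilibrium accident probability. An equilibrium with $k=P=1$ has $x_\n=0$, so
$p(0)=1$ by \eqref{eq:consistency}, and then every profile has $P=1$.}

\subsection{Notation}
The primitives $r,p,q$ are held fixed. We write $\Pne(\beta,y)$ for the accident
probability of an equilibrium at $(\beta,y)$; Proposition~\ref{prop:defined}
shows that it is well defined. When two profiles $x$ and $x'$ are compared,
primes mark all quantities that belong to $x'$.

\section{Main Results}
\label{sec:main}
The two theorems below are numbered as in \citet{liu2026}. The first is an
explicit form of their existence result, and the second is their main theorem.

\subsection{Perverse Effect under Fixed Signaling}
\begin{thm}
\label{thm:perverse}
Let $r=2$, $p(d)=(2+d)/6$, and $q(y)=y$. Then
\[
\Pne(1,y)=\frac{2+y}{6+y^2},
\]
which increases strictly from $1/3$ to $3/7$ as $y$ runs over $[0,1]$.
\end{thm}
After the proof we show, for general primitives, where such an increase can
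occur.

\subsection{No Perverse Effect under Optimal Signaling}
\begin{thm}
\label{thm:optimal}
Let $r,p,q$ be any primitives as in Section~\ref{sec:model}. For each
$y\in[0,1]$, the minimum of $\Pne(\beta,y)$ over $\beta\in[0,1]$ is attained at
$\beta=0$ or $\beta=1$. For every selection
\[
\beta^*(y)\in\arg\min_{\beta\in[0,1]}\Pne(\beta,y),
\]
the function $y\mapsto\Pne(\beta^*(y),y)$ is weakly decreasing on $[0,1]$.
\end{thm}

\section{Proofs}
\label{sec:proofs}
The argument has three steps:
\begin{itemize}
\item We prove a comparison lemma and check that $\Pne$ is well defined.
\item We show that any equilibrium is matched or improved on by full signaling or
  by no signaling, at the same or any higher adoption level.
\item We deduce the two theorems.
\end{itemize}

\subsection{Equilibrium Accident Probability}
The first proposition only justifies the notation $\Pne$ used in the theorems.
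\begin{prop}
\label{prop:defined}
For each $(\beta,y)$ an equilibrium exists, and all equilibria have the same
accident probability.
\end{prop}
Uniqueness rests on the following lemma, which is also the tool for
Theorem~\ref{thm:optimal}. It says that fewer reckless drivers and more warnings
cannot lead to more accidents.
\begin{lem}
\label{lem:comparison}
Let $x$ and $x'$ be profiles at $(\beta,y)$ and $(\beta',y')$. If $\du'\le\du$,
$\ds'\le\ds$, and $k'\ge k$, then $P'\le P$.
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
Suppose $P'>P$. Then $kP\le k'P'\le1$. Since $p$ is weakly increasing and
$\ds\le\du$, equation \eqref{eq:consistency} gives
\[
P'\le(1-k'P')\,p(\du)+k'P'\,p(\ds)\le(1-kP)\,p(\du)+kP\,p(\ds)=P,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:defined}]
\emph{Uniqueness.} Suppose $x$ and $x'$ are equilibria at $(\beta,y)$ with
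$P<P'$. If $x_g<x'_g$ for some $g\in\{\n,\vu\}$, then \eqref{eq:equilibrium}
gives $\pi'_g\le P_\n\le\pi_g$. This is impossible, because the belief is either
strictly increasing in $P$ or identically zero. So $x'\le x$ coordinatewise, and
Lemma~\ref{lem:comparison} gives the contradiction $P'\le P$.

\emph{Existence.} Suppose first that $\pi_\vu\ge P_\n$ at some profile $(0,t)$,
and take the least such $t$. By continuity, $t=0$ or $\pi_\vu=P_\n$. Also
$\pi_\n\ge\pi_\vu\ge P_\n$. Hence $(0,t)$ satisfies \eqref{eq:equilibrium}.

Otherwise $\pi_\vu<P_\n$ at $(0,y)$. Take the least $t\in[0,1-y]$ such that
$P\ge P_\n$ at $(t,y)$, or $t=1-y$ if there is none. At this profile, $P<P_\n$
forces $t=1-y$, and by continuity $P>P_\n$ forces $t=0$. This is
\eqref{eq:equilibrium} for group $\n$. For group $\vu$ we need $\pi_\vu\le P_\n$.
That holds by assumption if $t=0$, and follows from $\pi_\vu\le P\le P_\n$ if
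$t>0$.
\end{proof}

\subsection{Optimal Signaling}
The next proposition is the dichotomy described in the introduction.
\begin{prop}
\label{prop:dichotomy}
Let $\beta\in[0,1]$ and $0\le y\le y'\le1$.
\begin{itemize}
\item[(a)] If $\Pne(\beta,y)<P_\n$, then $\Pne(\beta',y')\le\Pne(\beta,y)$ for
  every $\beta'\in[\beta,1]$.
\item[(b)] If $\Pne(\beta,y)\ge P_\n$, then $\Pne(0,y')\le\Pne(\beta,y)$.
\end{itemize}
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:dichotomy}]
Let $x$ be an equilibrium at $(\beta,y)$, with accident probability $P$.

(a) We have $\pi_\vu\le\pi_\n=P<P_\n$, so $x=(1-y,y)$ by \eqref{eq:equilibrium}.
Every profile $x'$ at $(\beta',y')$ then satisfies
\[
\du'\le1=\du,
\qquad
\ds'\le1-y'\le1-y=\ds,
\qquad
k'=\beta'q(y')\ge k.
\]
Lemma~\ref{lem:comparison} gives $P'\le P$.

(b) Let $x'$ be an equilibrium at $(0,y')$, and suppose $P'>P$. Since $k'=0$, we
have $\pi'_\vu=\pi'_\n=P'>P_\n$, so $x'=(0,0)$ by \eqref{eq:equilibrium}. Then
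\eqref{eq:floor} gives $P'=p(0)\le P$, a contradiction.
\end{proof}

\subsection{Proofs of Main Theorems}
Theorem~\ref{thm:perverse} uses one more threshold, which plays no part in
Theorem~\ref{thm:optimal}. Clearing denominators in \eqref{eq:beliefs} shows that
\begin{equation}
\label{eq:threshold}
\pi_\vu\le P_\n
\iff
P\le P_\vu(\beta,y):=\frac1{1+r(1-k)}.
\end{equation}
When $k=1$, both sides always hold.

\begin{proof}[Proof of Theorem~\ref{thm:perverse}]
Here $k=y$, $P_\n=1/3$, and $P_\vu(1,y)=1/(3-2y)$. By \eqref{eq:explicit}, the
profile $(0,y)$ has $P=(2+y)/(6+y^2)$. Care is optimal for group $\n$ because
$P\ge p(0)=1/3$. Recklessness is optimal for group $\vu$ by \eqref{eq:threshold},
because
\[
(2+y)(3-2y)=6-y-2y^2\le6+y^2.
\]
So $(0,y)$ is an equilibrium. The derivative of its accident probability is
$(6-4y-y^2)/(6+y^2)^2$, which is positive on $[0,1]$.
\end{proof}

For general primitives, suppose that $y<y'$ and $\Pne(\beta,y)<\Pne(\beta,y')$.
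Proposition~\ref{prop:dichotomy}(a) with $\beta'=\beta$ forces
$\Pne(\beta,y)\ge P_\n$. An equilibrium $x'$ at $(\beta,y')$ thus has $P'>P_\n$,
and so $x'_\n=0$. By \eqref{eq:floor} it also has $P'>p(0)$, and so $x'_\vu>0$.
Now \eqref{eq:equilibrium} and \eqref{eq:threshold} yield
\[
P_\n<\Pne(\beta,y')\le P_\vu(\beta,y').
\]
These are the threshold cases of regions $\mathcal R_3$ and $\mathcal R_4$ in
\citet{liu2026}, so we recover their observation that any increase passes through
one of these two regions.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
By Proposition~\ref{prop:dichotomy}, for all $\beta\in[0,1]$ and $y\le y'$,
\[
\min\{\Pne(0,y'),\,\Pne(1,y')\}\le\Pne(\beta,y).
\]
Taking $y'=y$ shows that the minimum over $\beta$ is attained at an endpoint. The
left side therefore equals $\Pne(\beta^*(y'),y')$, and taking $\beta=\beta^*(y)$
gives the monotonicity.
\end{proof}

\section{Discussion}
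\label{sec:discussion}
The dichotomy also tells the designer which endpoint to choose. Under full
signaling, the profile $(1-y,y)$ has accident probability
\[
P_1(y)=\frac{p(1)}{1+q(y)\bigl(p(1)-p(1-y)\bigr)}.
\]
By \eqref{eq:equilibrium} and \eqref{eq:beliefs}, this profile is an equilibrium
if $P_1(y)<P_\n$, and no other profile can be an equilibrium with $P<P_\n$. So
$\Pne(1,y)<P_\n$ exactly when $P_1(y)<P_\n$. Now apply
Proposition~\ref{prop:dichotomy} with $y'=y$. If $P_1(y)<P_\n$, then $\beta=1$ is
optimal, since every other choice either has value at least $P_\n$ or is covered
by part~(a). If $P_1(y)\ge P_\n$, then part~(a) shows that no choice has value
below $P_\n$, and part~(b) shows that $\beta=0$ is optimal. Up to tie-breaking,
this is the policy in Proposition~6 of \citet{liu2026}.

The argument also depends little on the form of the consistency equation. Apart
from the explicit example, Section~\ref{sec:proofs} uses that equation only
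through the continuity of $P$ in $x$, the bound \eqref{eq:floor}, and
Lemma~\ref{lem:comparison}. Suppose we replace \eqref{eq:consistency} by the
original equation of \citet{gould2022}, as stated in Section~2.3 of
\citet{liu2026}:
\[
P=p\bigl((1-kP)\,\du+kP\,\ds\bigr).
\]
The right side takes values in $[0,1]$, is continuous in $(x,P)$, and is weakly
decreasing in $P$. There is therefore a unique solution $P\in[0,1]$. It is
continuous in $x$, being bounded with a closed graph, and it satisfies
\eqref{eq:floor}. Under the hypotheses of Lemma~\ref{lem:comparison}, $P'>P$
would give
\[
(1-k'P')\,\du'+k'P'\,\ds'\le(1-k'P')\,\du+k'P'\,\ds\le(1-kP)\,\du+kP\,\ds,
\]
and applying $p$ gives the contradiction $P'\le P$. Hence
Theorem~\ref{thm:optimal} holds for the original equation as well. So does
Theorem~\ref{thm:perverse}, because its function $p$ is affine and the two
equations then agree.

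\section{Conclusion}
\label{sec:conclusion}
In the model of \citet{liu2026}, optimally managed V2V adoption cannot reduce
safety. When risk is below the indifference level, further warnings have no
recklessness left to induce, and when it is not, silence does at least as well.
The first half of this argument relies on warned drivers being careful and on all
drivers sharing one threshold. Models with false warnings or heterogeneous costs
are not covered and would need a further argument.

\end{document}
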